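# Regression adjustments in randomized experiments: a short proof of efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wager, Du, Taylor and Tibshirani showed that a leave-one-out regression adjustment estimates the average treatment effect efficiently whenever it is risk consistent and its jackknife variance vanishes. We give a short, self-contained proof. We hold the sample fixed and expand each prediction as a polynomial in the treatment assignments. One inequality for the coefficients then yields both asymptotic unbiasedness and efficiency, with no leave-two-out fits, resampled data or pairwise covariances. We also correct two points in the original statement, and recover the guarantees for cross-estimation as a special case.

## 1 Introduction

Covariates are not needed to identify the treatment effect in a randomized trial, but they can make its estimate more precise. This is well understood for least squares [1] and for the lasso [2]. Wager, Du, Taylor and Tibshirani [3] found that the choice of regression method hardly matters, provided it predicts well. The most general form of their finding is Theorem 5 of [3], which allows an arbitrary regression function and any learner that satisfies a jackknife stability condition. That theorem is our subject.

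The difficulty is that each leave-one-out prediction depends on all the other observations. The proof in [3] introduces a leave-two-out fit for every treated–control pair and builds from these an approximate remainder $R_2$. It compares $R_2$ with the true remainder, and then uses the bound $\mathbb E[R_2^2]=o(1/n)$. No argument is given for this bound, and it does not follow from risk consistency alone (Section 4.1).

We know of no later proof of the theorem itself, but the literature on algorithmic stability has tools for the missing step. Bayle et al. [4], building on Kumar et al. [5], linearize cross-validation sums through a covariance calculation and a conditional Efron–Stein inequality. Chen, Syrgkanis and Austern [6] bound each covariance by double centering, using fits in which one or two observations have been resampled. To use these results here, one must still pass from the jackknife condition to their replace-one conditions, and treat the random arm sizes and the conditional bias.

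In this paper, we avoid these constructions by conditioning on everything except the treatment assignments. What remains is a finite space of $n$ coin flips, on which the required bound follows from Parseval's identity and the Cauchy–Schwarz inequality. The same bound controls bias and fluctuation. It uses only the fits that appear in the theorem, and it needs neither symmetry of the learner nor convergence of its risk in expectation. Beyond the basic limit theorems, the only outside estimate is a binomial tail bound.

The first part of the paper states this finite-sample bound, and the second draws its asymptotic consequences. The full proof of the main theorem is in Appendices A.1–A.3.

## 2 Setting and notation

We use the potential outcomes model [7]. The tuples $(X_i,Y_i^{(0)},Y_i^{(1)},W_i)$, $i=1,\dots,n$, are i.i.d., and we observe $(X_i,Y_i,W_i)$ with $Y_i=Y_i^{(W_i)}$. The assignment $W_i\in\{0,1\}$ is independent of the rest of its tuple, and $\mathbb P[W_i=1]=\pi\in(0,1)$. Arm $w$ has $n_w$ members. Write

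$$\mu^{(w)}(x)=\mathbb E[Y^{(w)}\mid X=x],\qquad \Delta=\mu^{(1)}-\mu^{(0)},\qquad \varepsilon_i^{(w)}=Y_i^{(w)}-\mu^{(w)}(X_i).$$

The average treatment effect is $\tau=\mathbb E[\Delta(X)]$, and its conditional version is $\bar\tau=n^{-1}\sum_i\Delta(X_i)$.

Let $\hat\mu^{(w)}$ be an estimate of $\mu^{(w)}$, and let $\hat\mu^{(w,-i)}$ be one that does not use $(X_i,Y_i,W_i)$. All fits may use a random seed that is independent of the data. With $f_i^{(w)}=\hat\mu^{(w,-i)}(X_i)$, the estimator of [3] is

$$\hat\tau=\frac1n\sum_{i=1}^n\big(f_i^{(1)}-f_i^{(0)}\big)+\sum_{\{i:W_i=1\}}\frac{Y_i-f_i^{(1)}}{n_1}-\sum_{\{i:W_i=0\}}\frac{Y_i-f_i^{(0)}}{n_0}.\tag{1}$$

It is defined on the event $\mathcal E=\{n_0,n_1\ge1\}$, whose probability tends to one. Expectations of $\hat\tau$ are taken given $\mathcal E$. Outcomes and predictions are assumed integrable, so that these expectations exist.

For $v\in\mathbb R^n$, put $\bar v=n^{-1}\sum_i v_i$ and $\|v\|^2=n^{-1}\sum_i v_i^2$. The *imbalance* of $v$ in arm $w$ is

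$$B_w(v)=\frac1{n_w}\sum_{\{i:W_i=w\}}v_i-\bar v\quad\text{on }\mathcal E,\qquad B_w(v)=0\quad\text{otherwise}.$$

Let $d_i^{(w)}=f_i^{(w)}-\mu^{(w)}(X_i)$ be the prediction errors, and let $\bar\varepsilon_w$ be the mean of $\varepsilon_i^{(w)}$ over arm $w$. Substituting into (1) gives the usual decomposition, also used in [3]:

$$\hat\tau-\bar\tau=\bar\varepsilon_1-\bar\varepsilon_0-B_1\big(d^{(1)}\big)+B_0\big(d^{(0)}\big).\tag{2}$$

Our task is to show that the two imbalances are negligible.

## 3 Regression adjustments with the sample held fixed

Let $\mathbb E_W$ denote averaging over $W=(W_1,\dots,W_n)$, with covariates, potential outcomes and seed held fixed. Let $\mathbb E_j$ denote averaging over $W_j$ alone. Both are finite sums. For a function $g$ of $W$, and a vector $v$ of such functions, define the total influence and its average by

$$I(g)=\sum_{j=1}^n\mathbb E_W\big[(g-\mathbb E_jg)^2\big],\qquad J(v)=\frac1n\sum_{i=1}^nI(v_i).$$

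**Proposition 1.** *Suppose that each $v_i$ is a function of $W$ that does not depend on $W_i$. Then*

$$\mathbb E_W\|v-\mathbb E_Wv\|^2\le J(v),\tag{3}$$

$$n\,\big(\mathbb E_W|B_w(v)|\big)^2\le C\,\big(\|\mathbb E_Wv\|^2+J(v)\big),\tag{4}$$

*where $C$ depends only on a lower bound for $\min(\pi,1-\pi)$.*

The ingredients are classical. The proof uses the biased Fourier–Walsh expansion [8], and (3) is the Efron–Stein inequality [9]. The step behind (4) is the $L^2$ bound for the divergence operator on Bernoulli sequences; see Privault [10]. We prove both, since each takes one line.

The closest antecedent in causal inference is due to Wu and Gagnon-Bartsch [11]. Following Aronow and Middleton [12], they study a leave-one-out estimator with the sample held fixed. They bound the average correlation of its summands by $D/(n-1)$ when the predictions are polynomials of degree $D$ in the assignments. Proposition 1 instead weights each monomial by its own degree. A related use of orthogonal expansions for cross-validation appears in [13].

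### 3.1 Influence and the jackknife

This weighting is useful because the jackknife controls it. For an independent test point $X$, set

$$a_n=\max_{w\in\{0,1\}}\ \mathbb E\sum_{i=1}^n\Big(\hat\mu^{(w,-i)}(X)-\hat\mu^{(w)}(X)\Big)^2.\tag{5}$$

**Proposition 2.** *For $w=0,1$, we have $\mathbb E\,J(d^{(w)})\le2a_n$.*

The proof uses the fit without observation $j$ as a proxy for the conditional mean $\mathbb E_j$. This is the standard way to relate the Efron–Stein bound to the jackknife, and Park and Wager [14] apply it to treatment assignments.

We call $\hat\mu$ *jackknife-compatible* if $a_n\to0$. The definition in [3] restricts the sum in (5) to $\{i:W_i=w\}$, and bounds its expectation given $n_w$ by $a(n_w)$ for a sequence $a(m)\to0$. When the arms are fitted separately, $\hat\mu^{(w,-i)}=\hat\mu^{(w)}$ for $W_i\ne w$. That definition then gives $a_n\le\max_w\mathbb E[a(n_w)]\to0$ by bounded convergence. When the arms are fitted jointly, the other terms cannot be dropped, as Section 4.1 shows.

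## 4 Efficiency of machine learning adjustments

To estimate the variance of $\hat\tau$, let $r_i=Y_i-\frac{n_0}{n}f_i^{(1)}-\frac{n_1}{n}f_i^{(0)}$, let $\bar r_w$ be the mean of $r_i$ over arm $w$, and put

$$\widehat V=\sum_{w\in\{0,1\}}\ \sum_{\{i:W_i=w\}}\frac{(r_i-\bar r_w)^2}{n_w(n_w-1)}.\tag{6}$$

The following is Theorem 5 of [3].

**Theorem 3.** *Let $\hat\mu$ be jackknife-compatible. Then*

$$\sqrt n\,\big(\mathbb E[\hat\tau\mid X_1,\dots,X_n]-\bar\tau\big)\to0\quad\text{in }L^2.$$

*Suppose also that $\hat\mu$ is risk consistent, meaning $\|d^{(w)}\|\to_p0$ for $w=0,1$, and that the potential outcomes are square integrable. Then $\hat\tau-\tau=n^{-1}\sum_i\psi_i+o_p(n^{-1/2})$, where*

$$\psi_i=\big(\Delta(X_i)-\tau\big)+\frac{W_i\,\varepsilon_i^{(1)}}{\pi}-\frac{(1-W_i)\,\varepsilon_i^{(0)}}{1-\pi}.\tag{7}$$

*In particular, writing $\sigma_w^2=\operatorname{Var}[\varepsilon^{(w)}]$,*

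$$\sqrt n(\hat\tau-\tau)\Rightarrow\mathcal N(0,V),\qquad V=\operatorname{Var}[\Delta(X)]+\frac{\sigma_1^2}{\pi}+\frac{\sigma_0^2}{1-\pi}.$$

*Finally, $n\widehat V\to_pV$, so that $(\hat\tau-\tau)/\widehat V^{1/2}\Rightarrow\mathcal N(0,1)$ whenever $V>0$.*

Here $\psi$ is the efficient influence function for $\tau$ and $V$ is the semiparametric variance bound [15]. Thus $\hat\tau$ is efficient in the sense used in [3].

### 4.1 Comparison with the original statement

Theorem 3 differs from the printed statement in two places, and both changes are necessary.

First, the variance formula in [3] omits the centering by $\bar r_w$. We show in Appendix A.3 that $n$ times the uncentered formula converges to $V+\tau^2$. The statistic as printed therefore has limit $\mathcal N(0,V/(V+\tau^2))$. Its confidence intervals are valid, but are asymptotically exact only when $\tau=0$.

Second, for jointly fitted arms, the jackknife sum must include both arms. Let the $X_i$ be uniform signs, let the outcomes be standard Gaussian and independent of them, and take

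$$\hat\mu^{(0)}=0,\qquad\hat\mu^{(1)}(x)=n^{-1/4}\,x\prod_jX_j,$$

where the product runs over the controls in the training set. This learner is risk consistent, and the sums over $\{i:W_i=w\}$ vanish identically. Write $P=\pm1$ for the product over the full control arm and $\bar X_w$ for the mean of $X_i$ in arm $w$. Then

$$B_1(d^{(1)})=n^{-1/4}\,\frac{n_0}{n}\,P\,(\bar X_1-1),$$

so by (2) the error $\hat\tau-\tau$ has order $n^{-1/4}$.

If the product runs over the treated units instead, the arms are fitted separately and the learner is still risk consistent, though not jackknife-compatible. With $P$ now the product over the treated arm, the leave-two-out remainder of [3] is $R_2=n^{-1/4}(n_0/n)P(\bar X_0\bar X_1-1)$. Completing the original proof thus requires a second use of stability, to bound $R_2$ itself. Both examples adapt the parity example of [11].

## 5 Linear regression adjustments

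The other two efficiency results of [3], numbered 4 and 2 there, also follow from (2). Suppose that $\mu^{(w)}(x)=c^{(w)}+x\cdot\beta^{(w)}$. The distribution and the dimension may now change with $n$, provided that $\mathbb P[W_i=1]\to\pi\in(0,1)$. With $\Sigma=\operatorname{Var}[X]$, an estimate $\hat\beta$ of $\beta$ has risk $(\hat\beta-\beta)^\top\Sigma(\hat\beta-\beta)$. It is risk consistent if this quantity tends to zero in probability.

**Theorem 4.** *(a) Cross-estimation. Divide the indices into a fixed number $K$ of equal folds. On each fold, compute (1) with $f_i^{(w)}=X_i\cdot\hat\beta^{(w,-k)}$, where the coefficients are fitted on the other folds, and let $\hat\tau$ be the average. Given that every fold contains both arms, $\mathbb E[\hat\tau\mid X_1,\dots,X_n]=\bar\tau$. Suppose further that the fits are risk consistent, and that the three terms of (7) jointly obey the central limit theorem on each fold, with limiting variances that sum to $V$. Then $\sqrt n(\hat\tau-\tau)\Rightarrow\mathcal N(0,V)$.*

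*(b) Gaussian designs. Let $X_i$ be Gaussian, and let $\varepsilon_i^{(w)}\sim\mathcal N(0,\sigma^2)$ be independent of $X_i$. Compute (1) with $f_i^{(w)}=X_i\cdot\hat\beta^{(w)}$, where $\hat\beta^{(w)}$ is risk consistent and depends only on $W$ and the data centered within each arm. Then $\sqrt n(\hat\tau-\bar\tau)\Rightarrow\mathcal N\big(0,\sigma^2/(\pi(1-\pi))\big)$.*

Part (a) is the case $J=0$ of Proposition 1. For part (b), the argument of [3] is already a few lines long, and we include it only for completeness. We do not revisit their calculation for ridge regression, which concerns inconsistent adjustments.

## 6 Discussion

Inequality (4) separates the roles of the two hypotheses. Jackknife compatibility says that the predictions are close, in total influence, to numbers fixed before treatment was assigned. Adjusting by such numbers creates no bias, however inaccurate they are. Risk consistency is needed only to make those numbers close to the true regression function, and this gives efficiency.

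The proof relies on independent assignments, as in the i.i.d. model of [3]. Designs that fix the arm sizes in advance would call for a different orthogonal expansion.

## A Proofs

### A.1 Proof of Proposition 1

Let $A_i=1\{W_i=w\}$, $p=\mathbb P[A_i=1]$ and $N=n_w$. By independence, the products

$$\chi_S=\prod_{j\in S}\frac{A_j-p}{\sqrt{p(1-p)}},\qquad S\subseteq\{1,\dots,n\},$$

form an orthonormal basis for the functions of $W$. Expand $v_i=\sum_{S\not\ni i}v_{i,S}\,\chi_S$. Subtracting $\mathbb E_jv_i$ leaves exactly the terms with $j\in S$, so

$$I(v_i)=\sum_S|S|\,v_{i,S}^2\ \ge\ \sum_{S\ne\emptyset}v_{i,S}^2=\mathbb E_W\big[(v_i-\mathbb E_Wv_i)^2\big].$$

Averaging over $i$ gives (3).

Now let $M=\sum_i(A_i-p)v_i$. Its coefficient on $\chi_T$ is $\sqrt{p(1-p)}\,\sum_{i\in T}v_{i,T\setminus\{i\}}$. This sum has only $|T|$ terms, so Parseval and Cauchy–Schwarz give

$$\mathbb E_W[M^2]\le\sum_T|T|\sum_{i\in T}v_{i,T\setminus\{i\}}^2=\sum_i\sum_{S\not\ni i}(1+|S|)\,v_{i,S}^2=n\big(\mathbb E_W\|v\|^2+J(v)\big).\tag{8}$$

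It remains to divide by the arm size. On $\mathcal E$ we have $N B_w(v)=M-(N-np)\bar v$. By Cauchy–Schwarz,

$$\big(\mathbb E_W|B_w(v)|\big)^2\le\mathbb E\left[1_{\mathcal E}\,\frac{n+(N-np)^2}{N^2}\right]\ \mathbb E_W\left[\frac{M^2}{n}+\bar v^2\right].$$

By (8), (3) and $\bar v^2\le\|v\|^2$, the second factor is at most $2\|\mathbb E_Wv\|^2+3J(v)$. For the first factor, split according to whether $N\ge np/2$, and use the Chernoff bound $\mathbb P[N<np/2]\le e^{-np/8}$. That factor is then at most $8/(np^2)+2n^2e^{-np/8}=O(1/n)$, which proves (4). ∎

### A.2 Proof of Proposition 2

Hold the test point $X$ fixed along with the sample, and put $g_i=\hat\mu^{(w,-i)}(X)$ and $g=\hat\mu^{(w)}(X)$. The points $X_i$ and $X$ have the same law, and each is independent of the seed and of the units $j\ne i$. Hence $I(d_i^{(w)})=I(f_i^{(w)})$ has the same law as $I(g_i)$.

Among functions that do not depend on $W_j$, the best mean-square approximation to $g_i$ is $\mathbb E_jg_i$. Since $g_j$ is such a function, $I(g_i)\le\sum_j\mathbb E_W[(g_i-g_j)^2]$. Therefore

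$$\mathbb E\,J(d^{(w)})\le\frac1n\,\mathbb E\sum_{i,j}(g_i-g_j)^2=2\,\mathbb E\sum_i(g_i-\bar g)^2\le2\,\mathbb E\sum_i(g_i-g)^2\le2a_n,$$

where $\bar g=n^{-1}\sum_ig_i$. ∎

### A.3 Proof of Theorem 3

Fix $w$ and write $d=d^{(w)}$. The error $d_i$ does not depend on $W_i$, so Proposition 1 applies to both $d$ and $d-\mathbb E_Wd$.

*Bias.* The weights that $B_w$ puts on the $n$ coordinates are exchangeable and sum to zero. Thus $\mathbb E_WB_w(v)=0$ whenever $v$ does not depend on $W$. By (4),

$$n\big(\mathbb E_WB_w(d)\big)^2=n\big(\mathbb E_WB_w(d-\mathbb E_Wd)\big)^2\le C\,J(d).$$

The noise terms in (2) have mean zero given the covariates and assignments. Jensen's inequality and Proposition 2 now give

$$n\,\mathbb E\Big[\big(\mathbb E[\hat\tau\mid X_1,\dots,X_n]-\bar\tau\big)^2\Big]\le\frac{8\,C\,a_n}{\mathbb P[\mathcal E]^2}\to0.$$

*Efficiency.* By Proposition 2 and (3), both $J(d)$ and $\|d-\mathbb E_Wd\|$ tend to zero in probability. Risk consistency and the triangle inequality then give $\|\mathbb E_Wd\|\to_p0$. So $\sqrt n\,\mathbb E_W|B_w(d)|\to_p0$ by (4), and for every $t>0$,

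$$\mathbb P\big[\sqrt n\,|B_w(d)|>t\big]\le\mathbb E\Big[\min\big\{1,\ \sqrt n\,\mathbb E_W|B_w(d)|/t\big\}\Big]\to0.\tag{9}$$

Thus (2) becomes $\hat\tau=\bar\tau+\bar\varepsilon_1-\bar\varepsilon_0+o_p(n^{-1/2})$. Since $n_1/n\to_p\pi$ and $\bar\varepsilon_w=O_p(n^{-1/2})$, this is the stated expansion. The three terms of (7) are centered and uncorrelated, so the central limit theorem gives the limit $\mathcal N(0,V)$.

*Variance estimate.* Let $r_i^*=Y_i-(1-\pi)\mu^{(1)}(X_i)-\pi\mu^{(0)}(X_i)$. Then

$$r_i-r_i^*=\Big(\frac{n_1}{n}-\pi\Big)\Delta(X_i)-\frac{n_0}{n}d_i^{(1)}-\frac{n_1}{n}d_i^{(0)},$$

so $\|r-r^*\|\to_p0$. By the triangle inequality, the sample standard deviations of $r$ and $r^*$ within each arm differ by $o_p(1)$. Now $r_i^*$ equals $\varepsilon_i^{(1)}+\pi\Delta(X_i)$ for treated units and $\varepsilon_i^{(0)}-(1-\pi)\Delta(X_i)$ for controls. The law of large numbers yields

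$$n\widehat V\to_p\frac{\sigma_1^2+\pi^2\operatorname{Var}[\Delta(X)]}{\pi}+\frac{\sigma_0^2+(1-\pi)^2\operatorname{Var}[\Delta(X)]}{1-\pi}=V,$$

and Slutsky's lemma completes the proof. ∎

Without the centering in (6), the same calculation has $\mathbb E[\Delta(X)^2]$ in place of $\operatorname{Var}[\Delta(X)]$. This gives the limit $V+\tau^2$ quoted in Section 4.1.

### A.4 Proof of Theorem 4

(a) Apply (2) within fold $k$, holding the other folds fixed as well. The errors $d^{(w)}$ do not depend on the assignments in this fold. So $\mathbb E_WB_w(d^{(w)})=0$, and averaging over folds gives exact unbiasedness.

Since $B_w$ vanishes on constant vectors, we may replace $d_i^{(w)}$ by $(X_i-\mathbb E X)\cdot(\hat\beta^{(w,-k)}-\beta^{(w)})$. Given the fit, the mean of $\|d^{(w)}\|^2$ is then its risk, so $\|d^{(w)}\|\to_p0$ by the conditional Markov inequality. As $J(d^{(w)})=0$, (4) and (9) show that the imbalances are $o_p(n^{-1/2})$. The remaining terms of (2) are independent across folds, and the assumed central limit theorem and Slutsky's lemma give the result.

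(b) Here $B_w(d^{(w)})=(\bar X_w-\bar X)\cdot(\hat\beta^{(w)}-\beta^{(w)})$. Given $W$, the arm means of Gaussian data are independent of the centered data. So, given $W$ and $\hat\beta^{(w)}$, this imbalance has mean zero and variance $(1/n_w-1/n)$ times the risk, and it is therefore $o_p(n^{-1/2})$. Given $W$, the remaining term $\bar\varepsilon_1-\bar\varepsilon_0$ of (2) has law $\mathcal N(0,\sigma^2(1/n_0+1/n_1))$, and the claim follows. ∎
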